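# Limits on the number of sites for multi-round sparse Huber regression: lower bounds and matching rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-round $\ell_1$-penalized surrogate Huber estimator fits an $s$-sparse linear model with $p$ covariates from $M$ sites of $n$ observations each. Existing theory gives the pooled $\ell_2$ rate when $n\gtrsim s^2\log p$. We study how far this can be improved for bounded, well-conditioned covariates with bounded kurtosis, independent finite-variance errors and $\log M=O(\log p)$.

Suppose that $s\to\infty$, $p\ge n^{1+\gamma}$, $n\ge s\log p$ and $M\ge C\{n/(s\log p)\}^T$ for a fixed number $T$ of rounds. We construct a model in which the estimator is either undefined or has error at least of order $(s\log p/n)^{(T+1)/2}$. This holds simultaneously for all penalty sequences that start at order $\sqrt{\log p/n}$ or above and never exceed $s^{-1/2}$. A matching upper bound shows that $n\ge Cs\log p$ and $\lceil\log M\rceil$ rounds suffice for the pooled rate. Two further examples show that the first round can fail when $n\le cs\log p$, and that the debiased version needs $s\log p=o(\sqrt n)$ for a centered normal limit.

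*Key words and phrases:* Adaptive Huber regression; debiased lasso; distributed data; lower bound; surrogate loss.

## 1. Introduction

When $N=nM$ observations are held at $M$ sites, a common way to approach the accuracy of pooling is to exchange gradients. One site minimizes its own loss with a linear correction from the others, and the step is repeated (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). All curvature information then comes from $n$ observations. The basic question is how small $n$ may be, or equivalently how large $M$ may be.

In low dimensions, a round multiplies the error by about $\sqrt{p/n}$ (Fan et al., 2023). For sparse models with heavy-tailed errors, Luo et al. (2022, Theorem 3.2) obtained the factor $s\sqrt{\log p/n}$, which requires $M\lesssim N/(s^2\log p)$. Ma, Gao, Wang and Lian (henceforth MGWL) added debiasing and thresholding. They give pooled $\ell_2$ and $\ell_\infty$ rates for $M=o\{N/(s^2\log p)\}$, and asymptotic normality for $M=o\{N/(s^2\log^2p)\}$.

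These are sufficient conditions. Lower bounds on communicated bits (Braverman et al., 2016) do not decide whether they are needed. Bellec (2018) bounds the error of a single lasso from below for small and for large penalties. Here there is a penalty in every round, and a well-chosen one might cancel the error left by earlier rounds.

In this paper we prove the following, with $\rho=\sqrt{s\log p/n}$ and under the conditions in Sections 2 and 3.

**(i)** For fixed $T$ and $M\ge C\rho^{-2T}$, no tuning in a wide range gives an error of smaller order than $\rho^{T+1}$, even with knowledge of the true parameter (Theorem 1). When $\rho$ exceeds a large constant and the signal is strong, the first round can have no solution (Theorem 2).

**(ii)** The rate $\sqrt{s\log p/N}+(C\rho)^{T+1}$ is attained under the design condition of MGWL when $\rho$ is small (Theorem 3). For $\ell_2$ estimation, the permitted number of sites therefore grows by a factor of $s$.

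**(iii)** The debiasing step admits no such gain. Its remainder $s\sqrt M\log p/N$ is attained, so the orders of both restrictions of MGWL are needed for coordinatewise conclusions (Theorem 4).

Section 2 treats the multi-round estimator and Section 3 its debiased version. Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Limits of the multi-round estimator

Write $d=s\log p$ and $\rho=\sqrt{d/n}$. Throughout, $p\to\infty$ and $\log M=O(\log p)$, and "with high probability" means with probability tending to one. Positive constants $c,C$ may change between lines and do not depend on $n,M,p,s$. A *sign* is a uniform variable on $\{-1,1\}$.

### 2.1 Multi-round adaptive Huber estimator

The observations are i.i.d. from $y_i=x_i^\top\beta^*+\varepsilon_i$, with $\|\beta^*\|_0\le s$ and $\Xi=E(x_ix_i^\top)$. Site $m$ holds the indices $\mathcal I_m$. Let $\ell_\tau(r)$ equal $r^2/2$ for $|r|\le\tau$ and $\tau|r|-\tau^2/2$ otherwise. For nonrandom $\tau_n\asymp\sqrt{n/\log p}$ and $\tau_N\asymp\sqrt{N/\log p}$, put
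$$
L_m(\beta)=\frac1n\sum_{i\in\mathcal I_m}\ell_{\tau_n}(y_i-x_i^\top\beta),\qquad L(\beta)=\frac1N\sum_{i=1}^N\ell_{\tau_N}(y_i-x_i^\top\beta).
$$
The estimator of Luo et al. (2022) and MGWL is
$$
\tilde\beta^{[t]}\in\operatorname*{argmin}_\beta\{F_t(\beta)+\lambda_t\|\beta\|_1\},\qquad t=0,\dots,T,\tag{2.1}
$$
where $F_0=L_1$ and
$$
F_t(\beta)=L_1(\beta)-\langle\nabla L_1(\tilde\beta^{[t-1]})-\nabla L(\tilde\beta^{[t-1]}),\beta\rangle\quad(t\ge1).
$$
MGWL also run (2.1) with each site in the role of site 1 and average the results. We write $\tilde\beta^{[T]}_{all}$ for this average, with a common penalty sequence.

### 2.2 Two examples

In every example the errors are uniform on $[-1,1]$ and independent of the covariates.

**Model A.** Each observation has a label $J\in\{0,\dots,T,*\}$, with $P(J=l)=\pi\le1/(2T+2)$ for $0\le l\le T$. The first $T+2$ covariates are $1$ and the indicators $I(J=l)$, $0\le l\le T$. The others form groups $G_0,\dots,G_T$ whose sizes differ by at most one. For $j\in G_l$, let $x_j=I(J=l)\xi_j$, where the $\xi_j$ are signs independent of each other and of $J$. Choose $S_l\subset G_l$ of size
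$$
k_l=\lfloor c_0s\rfloor D^l ,
$$
and let $\beta^*$ be the indicator vector of $\bigcup_lS_l$. The constants $\pi,c_0$ and the integer $D$ are fixed in the proof.

Each stratum reacts to the ratio $\lambda_t/\lambda_{t-1}$. Above a certain window, it retains the full lasso shrinkage. Below the window, the objective is unbounded below. The $T+1$ strata have disjoint windows and there are only $T$ ratios, so one window is always missed.

**Model B.** Here $x_1=1$ and the other covariates are independent signs. The vector $\beta^*$ equals $b>0$ on $S=\{2,\dots,s+1\}$ and zero elsewhere.

### 2.3 Theoretical results

(C1) The error is independent of $x$, with mean zero and fixed variance $\sigma^2\in(0,\infty)$.

(C2) We have $x_1\equiv1$. For constants $B,\kappa>0$ and all $u$, $\|x\|_\infty\le B$, $E(x^\top u)^4\le B^4\|u\|_2^4$ and $u^\top\Xi u\ge\kappa\|u\|_2^2$.

(C3) $s\to\infty$, $s\le p/2$, $\log p=o(n)$, and $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$.

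Condition (C2) is equivalent to the design condition of MGWL. Both models satisfy (C1) and (C2). In Model A, $\Xi$ is block diagonal, with one fixed nonsingular block and one block $\pi I$. In Model B, $\Xi=I$. So both also have the sparse precision matrix and bounded nodewise projections that MGWL assume. Condition (C3) is used only for lower bounds.

**Theorem 1.** *Fix $T\ge1$ and $a>0$. The constants in Model A, and $c,C>0$, can be chosen so that the following holds. Assume (C3), $\rho\le1$ and $M\ge C\rho^{-2T}$. With high probability, simultaneously for all sequences with*
$$
\lambda_0\ge a\sqrt{\log p/n},\qquad 0<\lambda_t\le s^{-1/2}\quad(0\le t\le T),\tag{2.2}
$$
*and all choices of minimizers, either some round has no minimizer or*
$$
\|\tilde\beta^{[T]}-\beta^*\|_2\ge c\Big(\frac{s\log p}{n}\Big)^{(T+1)/2}.
$$
*The same holds for $\tilde\beta^{[T]}_{all}$.*

**Remark 1.** The penalties may be chosen within (2.2) by cross-validation or by an oracle, and they need not decrease. The constant $a$ may be arbitrarily small. At the upper end $s^{-1/2}$, the usual shrinkage $\sqrt s\lambda_t$ is already of constant order.

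**Theorem 2.** *There are $c,C>0$ with the following property. Assume (C3), $\log n=o(s)$, $n\le cs\log p$ and $N\ge Cs\log p$. Take Model B with $b$ sufficiently large, depending on $n,N,p,s$. With high probability, for all $\lambda_0,\lambda_1\in(0,c\sqrt{N/d}\,]$ and every initial minimizer, the objective of round 1 is unbounded below.*

**Theorem 3.** *Under (C1) and (C2), there are $C_0,C$ such that the following holds with high probability when $\rho\le1/(3C_0)$. For every $T$ and every sequence with*
$$
\lambda_0\ge C_0\sqrt{\frac{\log p}n},\qquad\lambda_t\ge C_0\Big(\sqrt{\frac{\log p}N}+\rho\lambda_{t-1}\Big)\ \ (t\ge1),\qquad\max_t\lambda_t\le s^{-1/2},\tag{2.3}
$$
*all rounds have minimizers, and these satisfy*
$$
\|\tilde\beta^{[t]}-\beta^*\|_2\le C\sqrt s\lambda_t,\qquad\|\tilde\beta^{[t]}-\beta^*\|_1\le Cs\lambda_t .
$$
*In particular, $\lambda_t=2C_0\sqrt{\log p/N}+C_0(C_0\rho)^t\sqrt{\log p/n}$ satisfies (2.3) and gives*
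$$
\|\tilde\beta^{[T]}-\beta^*\|_2\lesssim\sqrt{s\log p/N}+(C_0\rho)^{T+1}.
$$
*The same bounds hold for $\tilde\beta^{[T]}_{all}$.*

Since $\sqrt{d/N}=\rho/\sqrt M$ and $M\rho^{2T}=M^{T+1}(d/N)^T$, Theorems 1 and 3 give the order of the threshold.

**Corollary 1.** *Fix $T\ge1$, let $\rho$ be at most a sufficiently small constant, and put*
$$
M_T=\Big(\frac N{s\log p}\Big)^{T/(T+1)}.
$$
*If $M=O(M_T)$, then $T$ rounds attain the rate $\sqrt{s\log p/N}$ under (C1) and (C2). If (C3) holds and $M/M_T\to\infty$, then in Model A no tuning within (2.2) attains it.*

**Remark 2.** The bound of Luo et al. (2022) allows only $M\lesssim\{N/(s^2\log p)\}^{T/(T+1)}$. With $T=\lceil\log M\rceil$, Theorem 3 gives the pooled rate for all $M\le cN/(s\log p)$. Theorem 2 shows that, in its setting, more rounds cannot improve this order.

## 3. Limits of the debiased estimator

### 3.1 Debiasing and a weakly correlated design

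Let $\hat\gamma_j$ minimize $(2n)^{-1}\sum_{i\in\mathcal I_1}(x_{ij}-x_{i,-j}^\top\gamma)^2+\omega\|\gamma\|_1$. With $\tilde\beta=\tilde\beta^{[T]}$, the debiased estimator of MGWL, normalized as in their Theorem 5, is
$$
\tilde\beta^{\mathbf d}_j=\tilde\beta_j-\frac{\nabla_jL(\tilde\beta)-\hat\gamma_j^\top\nabla_{-j}L(\tilde\beta)}{\hat D_j},
$$
where
$$
\hat D_j=\frac1{n^2}\sum_{i\in\mathcal I_1}x_{ij}(x_{ij}-x_{i,-j}^\top\hat\gamma_j)\sum_{i\in\mathcal I_1}I(|y_i-x_i^\top\tilde\beta|\le\tau_n).
$$

**Model C.** Let $k=\lfloor\sqrt s\rfloor^2$ and $S=\{3,\dots,k+2\}$, and let $\beta^*$ be the indicator vector of $S$. Draw $\xi_S$ uniformly from the vectors in $\{-1,1\}^k$ whose sum is $\pm\sqrt k$. The other $\xi_j$ are independent signs. Set $x_1=1$, $x_j=\xi_j$ for $j\ge3$, and
$$
x_2=\xi_2+\frac\theta{\sqrt k}\sum_{j\in S}\xi_j,\qquad\theta=\sqrt{k\log p/n}.
$$
The use of many weak correlations follows Cai and Guo (2017). Fixing the absolute value of the sum keeps $x_2$ bounded.

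### 3.2 Theoretical results

**Theorem 4.** *Let $s\to\infty$, $s\le p/2$, $M\to\infty$ and $\rho\to0$. Model C satisfies (C1) and (C2). Its precision matrix has at most $s+1$ nonzero entries per row, and its nodewise projections are bounded. Suppose that the penalties satisfy (2.3), $\lambda_T\asymp\sqrt{\log p/N}$, and $\omega\ge C\sqrt{\log p/n}$ with $C$ large enough. Then*
$$
\tilde\beta_2^{\mathbf d}-\beta_2^*=N^{-1/2}Z_N+R_N,\qquad Z_N\xrightarrow{d}N(0,\sigma^2),\qquad P\Big(R_N\ge c\,\frac{s\sqrt M\log p}N\Big)\to1 .
$$
*The same holds after averaging over the choice of central site.*

**Remark 3.** This attains the remainder in Theorem 4 of MGWL. Since $\sqrt NR_N\gtrsim s\log p/\sqrt n$, their centered normal limit can hold in this model only if $M=o\{N/(s^2\log^2p)\}$. If $Ms^2\log p/N\to\infty$, the estimate of the null coefficient $\beta_2^*$ exceeds every threshold of order $\sqrt{\log p/N}$. The thresholded estimator then misses the pooled $\ell_\infty$ rate, although the first stage attains the pooled $\ell_2$ rate.

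## 4. Conclusion

For $\ell_2$ estimation, the requirement $n\gtrsim s^2\log p$ can be lowered to $n\gtrsim s\log p$, and the resulting rate for a fixed number of rounds is sharp. For debiasing with one site's nodewise lasso, the quadratic dependence on $s$ is real.

Our lower bounds concern these estimators with the stated penalties, not all distributed procedures. For example, proximal gradient descent on the pooled loss uses no local curvature (Agarwal et al., 2012). The constants in Theorem 1 depend on $T$, and we have not determined the exact rate when $T$ grows.

## Supplementary Material

### S1. Proof of Theorem 1

We use Theorem 4.2 of Litvak et al. (2005) in the following form. If $Cn\le p'\le2^n$, then with probability at least $1-2e^{-cn}$ the absolute convex hull of $p'$ independent uniform vectors in $\{-1,1\}^n$ contains every $y$ with $\|y\|_\infty\le c$ and $\|y\|_2\le c\sqrt{\log(p'/n)}$.

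Under (C3), let $\Gamma$ be a matrix of independent signs with at most $n$ rows and $p'\asymp p$ columns. Adding rows if necessary, we find that with high probability every $y$ can be written as
$$
y=\Gamma u,\qquad\|u\|_1\le C\big(\|y\|_\infty+\|y\|_2/\sqrt{\log p}\big).\tag{S.1}
$$

**Step 1: separating a stratum.** Fix $l$ and write $G,S,k$ for $G_l,S_l,k_l$. Let $\alpha$ be the coefficient of $I(J=l)$, and put
$$
w_i=I(J_i=l)(1,\xi_{i,S}),\qquad\vartheta=(\beta_1+\alpha,\ \beta_S-\mathbf 1_k).
$$
A row with label $l$ has residual $\varepsilon_i-w_i^\top\vartheta-x_{i,G\setminus S}^\top\beta_{G\setminus S}$. Let $F_{t,l}$ be the contribution of these rows to $F_t$, including their part of the linear term. It is a convex function of $(\vartheta,\beta_{G\setminus S})$, and it depends on the previous iterate only through the same variables.

The derivatives of $F_t$ in $\alpha$ and $\beta_G$ involve only these rows. Hence, for any minimizer in (2.1), there is $\zeta_t\in[-1,1]$ such that its $(\vartheta,\beta_{G\setminus S})$ minimizes
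$$
F_{t,l}+\lambda_t\{\zeta_t(\beta_1+\alpha)+\|\beta_G\|_1\}.\tag{S.2}
$$
The other strata enter only through $\zeta_t$.

Define
$$
H=\frac1{\pi n}\sum_{i\in\mathcal I_1}w_iw_i^\top,\qquad g=\frac1{\pi n}\sum_{i\in\mathcal I_1}w_i\varepsilon_i,
$$
and let $\bar H,\bar g$ be their full-sample versions. Put $\mu_t=\lambda_t/\pi$, $\mu_*=a\sqrt{\log p/n}/\pi$ and $z_t=(\zeta_t,\mathbf 1_k)$. As in the primal–dual witness method (Wainwright, 2009), we consider the candidates $(\vartheta_t,0)$, where
$$
\vartheta_0=H^{-1}(g-\mu_0z_0),\qquad\vartheta_t=H^{-1}\{(H-\bar H)\vartheta_{t-1}+\bar g-\mu_tz_t\}.\tag{S.3}
$$
Whatever the $\lambda_t$ and $\zeta_t$, all $\vartheta_t$ lie in the span $V$ of
$$
\{H^{-1}(H-\bar H)\}^rH^{-1}v,\qquad0\le r\le T,\quad v\in\{g,\bar g,(1,0),(0,\mathbf 1_k)\}.
$$
This space has dimension at most $4T+4$ and does not involve the signs in $G\setminus S$.

**Step 2: an event that does not depend on the tuning.** There is $C_1$, independent of $k$, such that if $\delta:=C_1\sqrt{k\log p/n}\le1/100$, the following hold with high probability.

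(a) $\|H-I\|_{op}\le\delta$ and $\|\bar H-I\|_{op}\le\delta$.

(b) For $j\in G$, and for the indicator of label $l$, $|(\pi n)^{-1}\sum_{\mathcal I_1}x_{ij}\varepsilon_i|\le\mu_*/32$.

(c) For $j\in G\setminus S$ and $v\in V$, $|(\pi n)^{-1}\sum_{\mathcal I_1}x_{ij}w_i^\top v|\le\delta\|v\|_2/\sqrt k$.

(d) The full-sample versions of (b) and (c) hold with their right sides divided by $\sqrt M$.

Part (a) is the matrix Bernstein inequality. For (b), Bernstein's inequality and $\log p=o(n)$ give $|n^{-1}\sum x_{ij}\varepsilon_i|\le A_0\sqrt{\pi\log p/n}$, with $A_0$ independent of $\pi$. We fix $\pi$ so that $A_0\sqrt\pi\le a/32$. For (c), condition on the labels, the errors and the signs in $S$, and apply Hoeffding's inequality to an orthonormal basis of $V$. Part (d) follows in the same way.

The constants can be chosen to make the failure probabilities $o(1/M)$. So these events hold for all strata and all central sites together.

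In the next two steps we assume
$$
\delta\le1/100,\qquad k\le c_2s,\qquad\sqrt M\ge3/(c_1\delta^T),\tag{S.4}
$$
where $c_1,c_2\in(0,1)$ are specified below and do not depend on $k$.

**Step 3: slowly decreasing penalties.** Suppose that minimizers exist through round $t$, and that $\mu_r\ge100\delta\mu_{r-1}$ for $1\le r\le t$. We claim that the stratum part of $\tilde\beta^{[t]}$ is $(\vartheta_t,0)$, with
$$
\|\vartheta_t+\mu_tz_t\|_2\le\tfrac14\sqrt k\mu_t,\qquad\text{and hence}\quad\|\vartheta_t\|_2\le2\sqrt k\mu_t.\tag{S.5}
$$
We use induction. At $t=0$, omit the terms indexed by $t-1$ and replace $\bar g$ by $g$. Note that $\mu_t\ge\delta^t\mu_*\ge\mu_*/\sqrt M$. By (S.3),
$$
H(\vartheta_t+\mu_tz_t)=(H-\bar H)\vartheta_{t-1}+\bar g+\mu_t(H-I)z_t .
$$
The right side has norm at most $\sqrt k(4\delta\mu_{t-1}+\mu_t/16+2\delta\mu_t)\le\sqrt k\mu_t/8$. This proves (S.5).

Because $\lambda_t\le s^{-1/2}$, we have $\|\vartheta_t\|_2\le2\sqrt{c_2}/\pi$. The candidate's residuals in the stratum are at most $1+3c_2\sqrt s/\pi$ in absolute value. Also $\min(\tau_n,\tau_N)\gtrsim\sqrt s$, since $\rho\le1$. For small $c_2$, the coefficients on $S$ are therefore positive, and the residuals lie strictly inside the quadratic range of both losses.

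Thus (S.3) is the stationarity equation of (S.2) in $\vartheta$. For $j\in G\setminus S$, parts (b)–(d) give, at the candidate,
$$
\pi^{-1}|\nabla_jF_{t,l}|\le2\delta\mu_t+4\delta\mu_{t-1}+\mu_t/32<\mu_t .
$$
So the candidate minimizes (S.2), and the strict inequality forces every minimizer to vanish on $G\setminus S$. In the remaining variables the objective is strictly convex near the candidate, by (a). The minimizer is therefore unique, which proves the claim.

**Step 4: a rapid decrease.** Suppose that Step 3 applies through round $t-1$, where $1\le t\le T$, and that $\mu_t<c_1\delta\mu_{t-1}$.

Let $y_i=-\sum_{j\in S}\xi_{ij}$ for the rows of site 1 with label $l$. Then $\|y\|_\infty\le k$, and $\|y\|_2^2\le2nk$ by (a). Apply (S.1) to the columns in $G\setminus S$. This gives $v$ supported on $G$ with
$$
v_S=\mathbf 1_k,\qquad x_i^\top v=0\quad(i\in\mathcal I_1),\qquad\|v\|_1\le C_2k/\delta,
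$$
where $C_2\ge1$ does not depend on $k$. Set $c_1=1/(8C_2)$.

Along $v$, the function $F_t$ is linear with slope $\langle\nabla L(\tilde\beta^{[t-1]}),v\rangle$. By (a), (d) and (S.5), the coordinates in $S$ contribute
$$
\pi\langle(0,\mathbf 1_k),\bar H\vartheta_{t-1}-\bar g\rangle\le-\pi k\mu_{t-1}/2 .
$$
For $j\in G\setminus S$, part (d), (S.4) and $\mu_{t-1}\ge\delta^{T-1}\mu_*$ give
$$
\pi^{-1}|\nabla_jL(\tilde\beta^{[t-1]})|\le\frac{2\delta\mu_{t-1}+\mu_*/32}{\sqrt M}\le c_1\delta\mu_{t-1}.
$$
Including the penalty, the slope at infinity along $v$ is at most $\pi k\mu_{t-1}(-1/2+2c_1C_2)<0$. Round $t$ has no minimizer.

**Step 5: choosing the stratum.** Take an integer $D\ge(100/c_1)^2$. Then take $c_0$ so small that $\sum_lk_l\le s$ and the first two parts of (S.4) hold in every stratum. Each $\delta_l=C_1\sqrt{k_l\log p/n}$ is of order $\rho$, so the third part follows from $M\ge C\rho^{-2T}$.

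The $T+1$ intervals $[c_1\delta_l,100\delta_l)$ are disjoint. Given any penalty sequence, one of them contains none of the $T$ ratios $\lambda_t/\lambda_{t-1}$. Work in that stratum. If some ratio lies below the interval, Step 4 applies to the first such ratio. Otherwise (S.5) gives
$$
k^{-1/2}\sum_{j\in S}(\tilde\beta_j^{[T]}-\beta_j^*)\le-\tfrac34\sqrt k\mu_T\le-\tfrac34\sqrt k\,\delta^T\mu_*\le-c\rho^{T+1}.
$$
The chosen stratum is the same for every central site, so this inequality survives averaging. The Cauchy–Schwarz inequality completes the proof. ∎

### S2. Proof of Theorem 2

Let $y_i=-\sum_{j\in S}x_{ij}$ for $i\in\mathcal I_1$. With high probability, $\|y\|_2^2\le2ns$ and $\|y\|_\infty\le2\sqrt{s\log n}=o(s)$. By (S.1) and $n\le cd$, there is $v$ with
$$
v_S=\mathbf 1_s,\qquad x_i^\top v=0\quad(i\in\mathcal I_1),\qquad\|v_{S^c}\|_1\le s/4 .
$$
An initial minimizer satisfies $\nabla L_1+\lambda_0z=0$ for a subgradient $z$ of the $\ell_1$ norm. Hence $\langle z,v\rangle=0$ and $\sum_Sz_j\le s/4$. At least $3s/8$ of its coordinates in $S$ are therefore nonpositive. So $\Delta=\tilde\beta^{[0]}-\beta^*$ has $\|\Delta\|_2\ge b\sqrt s/2$.

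By (S.1), the errors at site 1 are interpolated by some $u$ with $\|u\|_1\le C\sqrt n\le bs$, for large $b$. Comparison with $\beta^*+u$ gives
$$
L_1(\tilde\beta^{[0]})+\lambda_0\|\tilde\beta^{[0]}\|_1\le2\lambda_0bs .
$$
Write $K$ for quantities that depend only on $\tau_n$ and $\tau_N$. Since $\ell_\tau(r)\ge\tau|r|-\tau^2/2$,
$$
\|\Delta\|_1\le3bs,\qquad U:=\frac{\tau_n}n\sum_{i\in\mathcal I_1}|x_i^\top\Delta|\le2\lambda_0bs+K .
$$

Khintchine's inequality gives $E|x^\top w|\ge\|w\|_2/\sqrt2$. By symmetrization, contraction and bounded differences on the $\ell_1$ ball, with high probability
$$
\frac1N\sum_i|x_i^\top w|\ge\|w\|_2/\sqrt2-C\sqrt{\log p/N}\,\|w\|_1\quad\text{for all }w.
$$
At $w=\Delta$ the right side is at least $b\sqrt s/4$, because $N\ge Cd$. By convexity,
$$
\langle\nabla L(\tilde\beta^{[0]}),\Delta\rangle\ge L(\tilde\beta^{[0]})-L(\beta^*)\ge\tau_Nb\sqrt s/4-K .
$$
Also $|\langle\nabla L_1(\tilde\beta^{[0]}),\Delta\rangle|\le U$. The slope at infinity of the round-1 objective along $-\Delta$ is thus at most
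$$
2U+\lambda_1\|\Delta\|_1-\tau_Nb\sqrt s/4+K\le b\{(4\lambda_0+3\lambda_1)s-\tau_N\sqrt s/4\}+K .
$$
For large $b$, this is negative for all $\lambda_0,\lambda_1\le\tau_N/(56\sqrt s)$. Finally, $\tau_N/\sqrt s\asymp\sqrt{N/d}$. ∎

### S3. Proof of Theorem 3

Put $\|u\|_{(s)}=\max(\|u\|_2,\|u\|_1/\sqrt s)$, and let $\mathcal K$ be its unit ball. The following auxiliary bound is proved in Section S5.

**Lemma 1.** *Under (C2), if $n\ge d$ and $A\ge1$ is fixed, then with probability at least $1-p^{-A}$,*
$$
\sup_{u\in\mathcal K}\Big|\frac1n\sum_{i=1}^n(x_i^\top u)^2-u^\top\Xi u\Big|\le C\sqrt{d/n}.
$$

Let $R=\min(\tau_n,\tau_N)/(2B\sqrt s)$, so that $R\gtrsim1/\rho$. With high probability, for every $f\in\{L,L_1,\dots,L_M\}$, every $u$ and every $\|\Delta\|_{(s)}\le R$,
$$
|\langle\nabla f(\beta^*+\Delta)-\nabla f(\beta^*)-\Xi\Delta,u\rangle|\le C\rho\|\Delta\|_{(s)}\|u\|_{(s)}.\tag{S.6}
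$$
For squared loss, this is Lemma 1 with polarization. The Huber loss changes only terms with $|\varepsilon_i|>\tau/2$, where $\tau$ is its threshold. By the Chebyshev and Chernoff inequalities, each loss has at most $C\log p$ such terms. Each changes the left side by at most $B^2s\|\Delta\|_{(s)}\|u\|_{(s)}/n$. This proves (S.6).

Since $|E\ell'_\tau(\varepsilon)|\le\sigma^2/\tau$, Bernstein's inequality also gives, with high probability,
$$
\|\nabla L(\beta^*)\|_\infty\le C\sqrt{\log p/N},\qquad\max_m\|\nabla L_m(\beta^*)\|_\infty\le C\sqrt{\log p/n}.
$$

Write $\Lambda_t=\sqrt s\lambda_t\le1$. We show by induction that $\|\tilde\beta^{[t]}-\beta^*\|_{(s)}\le72\Lambda_t/\kappa$. This bound is less than $R$ for large $C_0$. For $t\ge1$, apply (S.6) to $L$ and $L_1$ at the previous iterate. The terms in $\Xi$ cancel, and (2.3) gives
$$
|\langle\nabla F_t(\beta^*),u\rangle|\le C(\sqrt{d/N}+\rho\Lambda_{t-1})\|u\|_{(s)}\le\tfrac14\Lambda_t\|u\|_{(s)}.\tag{S.7}
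$$
The final bound in (S.7) also holds at $t=0$.

Suppose that $\beta^*+\Delta$ has objective value no larger than that of $\beta^*$. Put
$$
Q=L_1(\beta^*+\Delta)-L_1(\beta^*)-\langle\nabla L_1(\beta^*),\Delta\rangle\ge0.
$$
Sparsity and (S.7) give
$$
Q\le\Lambda_t\big(\tfrac14\|\Delta\|_{(s)}+2\|\Delta\|_2-\|\Delta\|_1/\sqrt s\big)\le\Lambda_t\big(3\|\Delta\|_2-\tfrac12\|\Delta\|_{(s)}\big).
$$
Hence $\|\Delta\|_{(s)}\le6\|\Delta\|_2$. If also $\|\Delta\|_{(s)}\le R$, integrating (S.6) gives $Q\ge\kappa\|\Delta\|_2^2/4$, and so $\|\Delta\|_{(s)}\le72\Lambda_t/\kappa<R$.

The set of all such $\Delta$ is closed and convex, and it contains zero. It therefore lies entirely in the smaller ball. So minimizers exist and satisfy the bound. The argument applies to every central site, and the triangle inequality handles the average. The displayed penalty sequence satisfies (2.3) because $C_0\rho\le1/3$. ∎

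### S4. Proof of Theorem 4

Exchangeability and $(\sum_S\xi_j)^2=k$ show that distinct coordinates in $S$ are uncorrelated. Expanding the fourth power shows that a product of four distinct coordinates has mean $-2/\{(k-2)(k-3)\}$. Hence
$$
E(u^\top\xi_S)^4\le3\|u\|_2^4+Ck^{-2}\|u\|_1^4\le C\|u\|_2^4,
$$
and (C2) follows since $\theta\to0$.

The matrix $\Xi^{-1}$ differs from $I$ only on $S\cup\{2\}$. On that set, $\Xi^{-1}x$ has coordinates $\xi_2$ and $\xi_j-\theta\xi_2/\sqrt k$. The nodewise residuals $(\Xi^{-1}x)_j/(\Xi^{-1})_{jj}$ are therefore bounded, and so are the projections.

All statements below hold with high probability, uniformly over central sites. Put $\Delta=\tilde\beta^{[T]}-\beta^*$, $\Lambda=\sqrt s\lambda_T\asymp\sqrt{d/N}$ and $e=\beta^*/\sqrt k$. Theorem 3 gives $\|\Delta\|_{(s)}\le C\Lambda\to0$. Thus the estimated coefficients on $S$ are positive, and all residuals lie in the quadratic range.

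Stationarity on $S$ gives $e^\top\nabla F_T(\tilde\beta^{[T]})=-\sqrt k\lambda_T\le-\Lambda/2$. By (S.6) and (S.7),
$$
e^\top\Delta+\theta\Delta_2=e^\top\Xi\Delta\le-\Lambda/4+O(\rho\Lambda).
$$
Therefore $e^\top\Delta\le-\Lambda/5$.

For $j\ne2$, we have $|Ex_2x_j|\le\sqrt{\log p/n}$. Hoeffding's inequality gives $\max_{j\ne2}|n^{-1}\sum_{\mathcal I_1}x_{i2}x_{ij}|<\omega$, so $\hat\gamma_2=0$. It also gives $\hat D_2=1+\theta^2+O(\rho/\sqrt s)$ and
$$
\nabla_2L(\tilde\beta^{[T]})=(1+\theta^2)\Delta_2+\theta e^\top\Delta-\frac1N\sum_ix_{i2}\varepsilon_i+O(\rho\Lambda/\sqrt M).
$$
Since $\beta_2^*=0$, it follows that
$$
\tilde\beta_2^{\mathbf d}=\frac1{N\hat D_2}\sum_ix_{i2}\varepsilon_i-\frac{\theta e^\top\Delta}{\hat D_2}+o(\rho\Lambda).
$$
The first term, multiplied by $\sqrt N$, tends to $N(0,\sigma^2)$. The rest is at least $c\rho\Lambda\asymp s\sqrt M\log p/N$. Both facts survive averaging over central sites. ∎

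### S5. Proof of Lemma 1

Lemma 1 serves only as a tool, and we claim no priority for it. We include a proof because Rudelson and Zhou (2013) lose logarithmic factors, Oliveira (2016) treats the lower tail, and Tikhomirov (2018) treats the non-sparse case. Step 2 draws on the counting arguments of Bourgain (1989) and Tikhomirov (2018), and on the use of smooth norms by Talagrand (1995). Step 3 adapts the random discretization of Schapire et al. (1998), with the Lipschitz refinement of Larsen and Schalburg (2025).

Rescale so that $B=1$, and write $v_i=x_i^\top u$.

**Step 1: a smooth norm.** Let $q=2\log p$ and define
$$
\|z\|_\circ^2=\min_y\{\|y\|_2^2+s\|z-y\|_q^2\}.
$$
The minimizer $y(z)$ is homogeneous in $z$, and $\|y(z)\|_2\le\|z\|_\circ$. For $u\in\mathcal K$, we have $|u^\top z|\le\sqrt2\|z\|_\circ$. The standard $(q-1)$-smoothness of $\frac12\|\cdot\|_q^2$ and the first-order condition for $y(z)$ give
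$$
\|z+h\|_\circ^2\le\|z\|_\circ^2+2y(z)^\top h+6d\|h\|_\infty^2.\tag{S.8}
$$
For independent signs $\epsilon_i$ and any index set $I$, this implies
$$
E_\epsilon\sup_{\mathcal K}\Big|\sum_{i\in I}\epsilon_iv_i\Big|\le\sqrt{12d|I|}.\tag{S.9}
$$

**Step 2: large values.** For $K\ge1$, we show that with probability at least $1-CK^{-7/2}$,
$$
\Big\|\sum_ia_ix_i\Big\|_\circ\le C\mathcal N(a)\ \text{ for all }a\in\mathbb R^n,\qquad\mathcal N(a):=\sqrt d\|a\|_2+Kn^{1/3}\|a\|_{3/2}.\tag{S.10}
$$

Given $b\in\mathbb R^n$, scan its nonzero entries in decreasing absolute value, breaking ties by index. Start from $z=0$. At step $j$, with current index $i$, add $b_ix_i$ to $z$ if
$$
|y(z)^\top x_i|\le K(n/j)^{2/7}\|z\|_\circ .
$$
Otherwise reject $i$. Let $Z$ be the largest norm reached. By (S.8), Hölder's inequality and $\sum_j(n/j)^{6/7}\le7n$,
$$
Z^2\le2ZK(7n)^{1/3}\|b\|_{3/2}+6d\|b\|_2^2 .
$$
So the accepted sum has norm at most $C\mathcal N(b)$.

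Set $\eta=1/100$ and $h_0=\lceil\log(2e/\eta)/\log(1+\eta)\rceil$. Call $b$ a *$k$-pattern* if it has exactly $k$ nonzero entries, of the form $\pm(1+\eta)^{l_i}$ with integers $l_i\ge0$ and $\sum l_i\le h_0k$. There are at most $\binom nk2^k\binom{h_0k+k}k\le(Cn/k)^k$ such patterns.

For a fixed $k$-pattern, each step uses a fresh $x_i$. By Markov's inequality, its conditional rejection probability is at most $K^{-4}(k/n)^{8/7}$. More than $7k/8$ rejections therefore have probability at most $2^kK^{-7k/2}(k/n)^k$. With probability at least $1-CK^{-7/2}$, no $k$-pattern has that many rejections, for any $k$. Work on this event.

For $a\ne0$, let $a_j^*$ be the decreasing rearrangement of its absolute values, and put $\bar a_j=j^{-1}\sum_{r\le j}a_r^*$. Round $a_j^*+\eta\bar a_j$ up to an integer power $w_j$ of $1+\eta$. The sequence $w_j$ is nonincreasing, and $w_j/w_k\le2k/(\eta j)$ for $j\le k$. Thus $\prod_{j\le k}(w_j/w_k)\le(2e/\eta)^k$.

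The vector $a$ lies in a box whose vertices are signed rearrangements of $w$. By convexity, some vertex $b$ has $\|\sum a_ix_i\|_\circ\le\|\sum b_ix_i\|_\circ$. Hardy's inequality gives $\mathcal N(b)\le(1+\eta)(1+3\eta)\mathcal N(a)$.

The first $k$ scanned entries of $b$, divided by $w_k$, form a $k$-pattern with the same rejections. So every initial segment has at most a fraction $7/8$ rejected. By summation by parts, the rejected part $b'$ satisfies $\mathcal N(b')\le\sqrt{7/8}\,\mathcal N(b)$. The best constant $C_*$ in (S.10), which is finite, thus obeys
$$
C_*\le(1+\eta)(1+3\eta)(C+\sqrt{7/8}\,C_*)\le2C+0.98\,C_* .
$$
This proves (S.10).

Now take $a_i=v_iI(|v_i|>t)$ and $Q=\|a\|_2^2=u^\top\sum a_ix_i$. Since $\|a\|_{3/2}\le t^{-1/3}Q^{2/3}$, (S.10) gives $Q\le C(d+K^3n/t)$. Integrating the tail in $K$ yields
$$
E\sup_{\mathcal K}\sum_iv_i^2I(|v_i|>t)\le C(d+n/t).\tag{S.11}
$$

**Step 3: intermediate values.** For $t\ge1$, let $\phi_t(v)=\min(v^2,4t^2)-\min(v^2,t^2)$. We claim that
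$$
E\sup_{\mathcal K}\Big|\sum_i\epsilon_i\phi_t(v_i)\Big|\le C\{t^{-1}\sqrt{nd\log(2t)}+d\log(2t)\}.\tag{S.12}
$$
Since $|v_i|\le\sqrt s$, we may assume $t\le\sqrt s$.

Let $\nu_0$ be the uniform law of $(j,\varsigma,r)$ on $\{1,\dots,p\}\times\{\pm1\}\times[-1,1]$. Associate with this triple the function $\chi(x)=\varsigma\operatorname{sign}(x_j-r)$. Let $\nu_u$ have $\nu_0$-density
$$
1-\frac{\|u\|_1}{2\sqrt s}+\frac{p(\varsigma u_j)_+}{\sqrt s}\le1+p .
$$
Under $\nu_u$, the variable $\chi(x)$ takes the values $\pm1$ with mean $v/(2\sqrt s)$, where $v=x^\top u$.

Draw $m=\lceil512st^{-2}\log(2t)\rceil$ independent functions, and write $E_u$ for expectation under $\nu_u^m$. Put
$$
\mathcal A=\Big\{x:\Big|\frac{2\sqrt s}m\sum_{l\le m}\chi_l(x)\Big|\ge t/2\Big\}.
$$
The probability $E_uI(x\in\mathcal A)$ depends only on $v$. Call it $\varpi(v)$. Hoeffding's inequality gives $\varpi(v)\ge1/2$ for $|v|\ge t$, and $\varpi(v)\le t^{-4}$ for $|v|\le t/4$. Hence $E_uP_x(\mathcal A)\le Ct^{-4}$, where $P_x$ is the law of $x$. The Cauchy–Schwarz inequality applied to the binomial score gives $|\varpi'|\le\sqrt{m/s}$.

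The function $f=\phi_t/\max(\varpi,1/2)$ satisfies $f\varpi=\phi_t$ and $0\le f\le6t^2$. It vanishes at zero and is $Ct\sqrt{\log(2t)}$-Lipschitz. Therefore
$$
\Big|\sum_i\epsilon_i\phi_t(v_i)\Big|\le6t^2E_uW,\qquad W=\frac1{6t^2}\sup_{u'\in\mathcal K}\Big|\sum_{i:\,x_i\in\mathcal A}\epsilon_if(x_i^\top u')\Big|.
$$

Fix $\mathcal A$, and let $n_{\mathcal A}$ count the observations in it. Contraction and (S.9) give $E_\epsilon W\le\sqrt{hn_{\mathcal A}}$, where $h=Cdt^{-2}\log(2t)$. By bounded differences, $E_\epsilon e^{\lambda W}\le\exp(h/2+\lambda^2n_{\mathcal A})$. Since $n_{\mathcal A}$ is binomial,
$$
E\exp\{\lambda W-2\lambda^2nP_x(\mathcal A)\}\le e^{h/2},\qquad0<\lambda\le1 .
$$
The relative entropy of $\nu_u^m$ with respect to $\nu_0^m$ is at most $m\log(1+p)\le Ch$. The Donsker–Varadhan inequality and Jensen's inequality now give
$$
E\sup_uE_uW\le C(\lambda nt^{-4}+h/\lambda).
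$$
Optimizing over $\lambda\in(0,1]$ proves (S.12).

**Step 4: summation.** Choose a power of two $t_*\in[n/d,2n/d]$, and write
$$
v^2=\min(v^2,1)+\sum_{t=1,2,4,\dots;\ t<t_*}\phi_t(v)+(v^2-t_*^2)_+ .
$$
After symmetrization, use contraction and (S.9) for the first term, and (S.12) for the sum. The last term and its expectation are controlled by (S.11). Thus $Y=\sup_{\mathcal K}|\sum_i(v_i^2-Ev_i^2)|$ satisfies
$$
EY\le C\{\sqrt{nd}+d\log^2(4n/d)\}\le C\sqrt{nd}.
$$
The summands are bounded by $s$ and have variance at most one. By Bousquet's (2002) inequality, $Y\le2EY+C(\sqrt{nr}+sr)$ with probability at least $1-e^{-r}$. Taking $r=A\log p$ completes the proof. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics*, **40**, 2452–2482.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

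Bourgain, J. (1989). Bounded orthogonal systems and the Λ(p)-set problem. *Acta Mathematica*, **162**, 227–245.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, **334**, 495–500.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*, 1011–1020.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, **45**, 615–646.

Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *Journal of the American Statistical Association*, **118**, 1000–1010.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, **114**, 668–681.

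Larsen, K. G. and Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, **195**, 491–523.

Luo, J., Sun, Q. and Zhou, W. X. (2022). Distributed adaptive Huber regression. *Computational Statistics and Data Analysis*, **169**, 107419. Theorem numbers refer to arXiv:2107.02726.

Ma, W., Gao, J., Wang, L. and Lian, H. Sparse and debiased adaptive Huber regression in distributed data: aggregated and communication-efficient approaches. *Statistica Sinica*, doi:10.5705/ss.202022.0375.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, **59**, 3434–3447.

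Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, **26**, 1651–1686.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *Proceedings of ICML*, 1000–1008.

Talagrand, M. (1995). Sections of smooth convex bodies via majorizing measures. *Acta Mathematica*, **175**, 273–300.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*, **2018**, 6254–6289.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, **55**, 2183–2202.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. *Proceedings of ICML*, 3636–3645.
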